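# Asymptotically exact bounds on the fraction of sales lost for the $(r,q)$ system with Poisson demand and constant lead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of sales lost under a continuous review $(r,q)$ policy with unit Poisson demand and constant lead time. Let $m=\lfloor r/q\rfloor+1$ be the largest possible number of outstanding orders. We prove an exact relationship between this fraction and the Erlang loss formula. It yields explicit lower and upper bounds which coincide when $q=1$ or $r<q$, and whose ratio tends to $1$ as $m\to\infty$. For $r\ge q$ we then give a closed formula with relative error at most $C(\log m)^2/m$, where $C$ is an absolute constant that we do not compute. Both results are uniform in the order quantity and the mean lead time demand. The error bound for the formula is best possible up to the logarithmic factor.

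## 1 Introduction

The $(r,q)$ policy is a standard rule for stock whose unmet demand is lost, yet its service level is hard to evaluate. With unit Poisson demand and constant lead time, the fraction $\gamma$ of sales lost is classical when $r<q$ (Hadley and Whitin, 1963). When $q=1$ it is the Erlang loss probability (Takács, 1969). Johansen and Thorstenson (2004) allow several outstanding orders with Erlang lead times. Johnston (2012) gives the equilibrium equations for constant lead time and solves them for $r=q=2$. More recently, Xin (2022) and Hu (2026) have bounded the cost of simple policies relative to the optimal policy.

The closest earlier work is Johnston (2013). Let $x$ be the mean lead time demand and let $p_k(x)=e^{-x}x^k/k!$. Put
$$s=r+1,\qquad m=\lfloor r/q\rfloor+1,\qquad Q=mq,$$
$$\theta=\frac{\gamma}{1-\gamma},\qquad \theta_E=\frac{p_s(x)}{\sum_{k\le r}p_k(x)},\qquad \mathrm{LOSS}=\sum_{k\ge r}(k-r)p_k(x).$$
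In terms of the odds $\theta$, Johnston's bounds $\mathscr{LB}\le\gamma\le\mathscr{UB}$ read
$$\mathrm{LOSS}/Q\ \le\ \theta\ \le\ (s/Q)\,\theta_E. \tag{1}$$
We know of no later sharpening of them. Their difference is numerically small, but their ratio need not be close to $1$. For fixed $q$ and $r\to\infty$, it tends to $2$ when $x=r+1$, and to infinity when $x/r$ has a limit in $(0,1)$.

We close this gap as $m$ grows. Theorem 2 gives explicit bounds whose ratio tends to $1$. Our main result, Theorem 3, states that for all $r\ge q$ and $x>0$,
$$\theta=\theta_E\,\nu_q(\rho_E)\left(1+O\!\left(\frac{\log^2m}{m}\right)\right).$$
Here $\rho_E$ is the server utilization in the Erlang system and $\nu_q$ is an explicit product of $q-1$ factors.

We do not use the upper bound in (1), because its proof has a gap, described at the end of Section 2. We prove that bound when $q$ divides $r+1$, and when $x\le r+1$ and $m$ is large. In both cases we improve it strictly if $q\ge2$. In the other cases with $r\ge q$ we do not settle it, and it can be smaller than our upper bounds.

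Section 2 relates $\gamma$ to the Erlang loss formula. Section 3 derives the explicit bounds, and Section 4 the sharp ones. Section 5 gives some numerical values.

### 1.1 Notation

Time is scaled so that the demand rate is $1$ and the lead time is $x$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

| Symbol | Meaning |
|---|---|
| $b$ | $r \bmod q$ |
| $\mu,\ \varepsilon$ | $s/x$ and $1-x/s$ |
| $B$ | Erlang loss probability $\theta_E/(1+\theta_E)$ |
| $\rho_E$ | Erlang utilization $x(1-B)/s$ |
| $\sigma$ | $\theta/\theta_E$ |
| $l(t)$ | On hand inventory |
| $N(t),\ Z(t)$ | Cumulative demand and cumulative sales |
| $i(t)$ | The *phase* $Z(t)\bmod q$, in $\{0,\dots,q-1\}$ |

## 2 Relationship between $\gamma$ and the Erlang loss formula

A lead time without demand clears all outstanding orders, so the system is regenerative. We work with its stationary version. Number the sales so that an order is placed whenever $Z$ reaches a multiple of $q$. Then
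$$l(t)=r+q+q\lfloor Z(t-x)/q\rfloor-Z(t). \tag{2}$$
In particular, stockouts occur only in phase $b$.

For $0\le n\le s$, choose $n$ independent uniform points in $[0,x)$, independently of the system, and repeat them with period $x$. Call these points *ticks*. Define
$$X_n(t)=\max_{t-x\le u\le t}\big(q\cdot\#\{\text{orders in }(u,t]\}-\#\{\text{ticks in }(u,t]\}\big), \tag{3}$$
$$K_n(t)=X_n(t)+i(t)+n-r-q.$$
By (2), the choice $u=t-x$ contributes the value $-l(t)$ to $K_n(t)$. Hence $K_n\ge-l$ and $K_0=-l$. The event $K_n(t)\ge0$ says that the stock would be zero at some point of the next lead time if the ticks were the only demands.

The pair $(X_n,i)$ changes in three ways.

* A sale sends $(X,i)$ to $S(X,i)$, which is $(X,i+1)$ if $i<q-1$ and $(X+q,0)$ if $i=q-1$. It raises $K_n$ by one. Sales have rate $1$ while $l>0$.
* A tick sends $X$ to $(X-1)^+$. Ticks have mean rate $n/x$. Just before a tick at $t$, its copy at $t-x$ has no effect on the maximum (3). So the state seen by a tick is distributed as $(X_{n-1},i)$.
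* A delivery removes from the maximum a term whose contribution to $K_n$ is $-l(t-)\le0$. This may lower $X_n$, but it leaves $K_n^+$ unchanged.

In the stationary system the mean rate of change of any function $f(X_n,i)$ is zero. This is the rate conservation principle (see Miyazawa, 1994). Thus, for $n\ge1$,
$$E\big[f(S(X_n,i))-f(X_n,i);\,l>0\big]=\frac nx E\big[f(X_{n-1},i)-f((X_{n-1}-1)^+,i)\big]+d(f), \tag{4}$$
where $d(f)$ is the mean rate at which deliveries lower $f$.

Take $f=K_n^+$, so that $d(f)=0$, and put $a_n=P(K_n\ge0)$. Since $l=0$ implies $K_n\ge0$, the left side is $a_n-\gamma$. Since $n\le s$, a state with $K_n\ge1$ has $X\ge1$, so the right side is $(n/x)a_{n-1}$. Starting from $a_0=\gamma$, the recursion gives $a_s-\gamma=\gamma/\theta_E$. We have proved the following.

**Theorem 1.** *For all $r\ge0$, $q\ge1$ and $x>0$,*
$$\theta=\theta_E\,P(K_s\ge0\mid l>0).$$
*In particular, $\sigma\le1$ and $\gamma\le B$.*

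When $q$ divides $r+1$ we have $s=Q$, so this proves the upper bound in (1).

*Remark.* Johnston (2013) derives that bound from his Lemma 2. The lemma concerns systems that avoid each stockout by advancing all outstanding orders equally. It asserts that one extra advance cannot lower the average inventory. Take $r=q=2$ and lead time $10$. At time $0$ let one unit be on hand and one order be due at time $9$. Let the only demand in $[0,11]$ occur at time $1$.

Without an extra advance, both the old order and the new order are advanced by $8$ at time $1$, and $\int_0^{11}l=1+4+32=37$. If the old order is first advanced to time $0$, the integral is $3+20=23$. So the lemma fails as stated.

## 3 Explicit lower and upper bounds for $\gamma$

The probability in Theorem 1 depends on the recent sales. Replacing them by a Poisson process gives computable bounds.

Let $0=\Gamma_0<\Gamma_1<\cdots$ be the points of a Poisson process of rate $1$. Independently, let $U_1<\dots<U_s$ be the order statistics of $s$ uniform points in $[0,x]$. Let $A_j$ be the event that $j$ is the least nonnegative integer in its class modulo $q$ with $\Gamma_j<U_{j+1}$. For $0\le n\le r$ define
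$$\sigma_n=\frac1q\sum_{j=0}^nP(A_j),\qquad \kappa_n=\mu\sum_{j=1}^n\Big\lceil\frac{j-b}{q}\Big\rceil\binom rj\Big(\frac jr\Big)^j\Big(1-\frac jr\Big)^{r-j}.$$
Given $k$ Poisson points in $(0,x]$, all $\binom{k+s}{s}$ interleavings with the $U_j$ are equally likely. So $\sigma_n$ can be found by counting lattice paths. Put
$$\theta_-=\max\Big\{\frac{\mathrm{LOSS}}Q,\ \max_{0\le n\le r}\frac{\theta_E\,\sigma_n}{1+\theta_E\,\kappa_n}\Big\},\qquad \theta_+=\theta_E\,\sigma_r.$$

**Theorem 2.** *For all $r\ge0$, $q\ge1$ and $x>0$ we have $\theta_-\le\theta\le\theta_+$. Both are equalities when $q=1$ or $r<q$. Moreover, $\theta_+/\theta_-\to1$ as $m\to\infty$, uniformly in $q$ and $x$.*

For $q\ge2$ we have $\sigma_r<1$. So $\theta_+$ strictly improves (1) whenever such a $q$ divides $r+1$.

### 3.1 Proof of the explicit bounds

We need two lemmas. The first collects standard facts about the Erlang formula.

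**Lemma 1.**

a) *$s\,\theta_E(1-\rho_E)\le1$.*

b) *$1-\rho_E\le\varepsilon^++s^{-1/2}$ and $\rho_E\theta_E\le(-\varepsilon)^++s^{-1/2}$.*

c) *If $x>s$, then $1-\rho_E\le1/(x-s)$ and $(x-s)/(s\theta_E)\ge1-x/(x-s)^2$.*

d) *If $x\le s$, then $\mu\theta_E\le Cs^{-1/2}e^{-r\varepsilon^2/2}$ and $\theta_E\kappa_r\le Cme^{-r\varepsilon^2/2}$.*

*Proof.* A Poisson$(x)$ variable conditioned to be at most $s$ has variance $x(1-B)-xBs(1-\rho_E)$. This is nonnegative, which gives a).

The numbers $1-\rho_E$ and $\rho_E\theta_E$ have difference $\varepsilon$ and product at most $1/s$. This gives b).

For c), write $\theta_E=(x-s)/s+(1+\theta_E)(1-\rho_E)$. Then use a) and $\theta_E\ge(x-s)/s$.

For d), the denominator of $\theta_E$ is at least $c$, and
$$\mu p_s(x)=p_r(s)(1-\varepsilon)^re^{s\varepsilon}\le Cs^{-1/2}e^{-r\varepsilon^2/2}.$$
By Stirling's formula, the $j$th binomial probability in $\kappa_n$ is at most $C(1+\min(j,r-j))^{-1/2}$. Hence $\kappa_r\le Cm\mu\sqrt r$. ∎

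Let $U'_1<U'_2<\cdots$ be a Poisson process of rate $\mu$, independent of the $\Gamma_j$. Define $A'_j$ as $A_j$, with $U'$ in place of $U$. Part a) of the next lemma is an estimate of the kind given by Diaconis and Freedman (1987).

**Lemma 2.**

a) *For $1\le k\le s/2$, the density $D$ of $(U_1,\dots,U_k)$ with respect to the law of $(U'_1,\dots,U'_k)$ satisfies $\|D-1\|_2\le Ck/s$.*

b) *If $x<s$, then $P(A_j)$ and $P(A'_j)$ are at most $2e^{-j\varepsilon^2/4}$.*

*Proof.* The $U_j$ are distributed as the $U'_j$ conditioned to have $s$ points in $[0,x]$. So $D=p_{s-k}(s-y)/p_s(s)$, where $y=\mu U'_k$, with $D=0$ for $y>s$.

The maximum of $D$ is at $y=k$, and by Stirling's formula it lies in $[1,1+Ck/s]$. Apply $\log(1+v)-v\ge-v^2$, valid for $v\ge-\frac12$, with $v=(k-y)/(s-k)$. This gives $1-D\le C(y-k)^2/s$, which is trivial if $v<-\frac12$. Since $E(y-k)^4\le Ck^2$, part a) follows.

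Every moment of $U_k$ is at most the corresponding moment of $U'_k$. So both probabilities in b) are at most $(1+t)^{-j}(1-t/\mu)^{-j-1}$, for $0<t<\mu$. Take $t=(\mu-1)/2$. ∎

*Proof of Theorem 2.* Suppose that sale $v$ triggers an order. Sale $v+r+1$ needs this order. The stockout time between sales $v$ and $v+Q$ is therefore at least $(x-\Gamma)^+$, where $\Gamma$ is the in-stock time taken by the first $r$ of these sales. All of this stockout time falls within the order's lead time. Its mean is $Q\theta$, so
$$\mathrm{LOSS}\le Q\theta\le x. \tag{5}$$
The left inequality is Johnston's lower bound.

Sales have intensity $1\{l>0\}$. Conditioning on $l>0$ therefore gives the state just before a typical sale. The number $v$ of that sale is uniform modulo $q$. Let $\Gamma_j^*$ be the time since sale $v-j$, with $\Gamma^*_0=0$, and let $U_j$ be the time since the $j$th most recent tick.

Sale $v-j$ triggers an order exactly when $j\equiv v \pmod q$. If $j\ge1$ and $\Gamma^*_j<x$, this order contributes to $K_s$ the value $j$ minus the number of later ticks. If $j>r$, it has already been delivered. The term $u=t$ in (3) contributes $i-q+1$, which is nonnegative exactly when $v\equiv0$. Theorem 1 therefore says that
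$$\sigma=P\big(\Gamma_j^*<U_{j+1}\text{ for some }j\equiv v,\ 0\le j\le r\big). \tag{6}$$

Write $\Gamma_j^*$ as in-stock time $\Gamma_j$ plus stockout time. Given the class of $v$, the $\Gamma_j$ form a Poisson process of rate $1$. Since $\Gamma^*_j\ge\Gamma_j$, we get $\sigma\le\sigma_r$.

The $j$ sales following an order involve $\lceil(j-b)/q\rceil$ passes through phase $b$. Each pass has mean stockout time $q\theta$. Also, $U_{j+1}$ is independent of the system, and its density is at most $\mu\binom rj(j/r)^j(1-j/r)^{r-j}$. A union bound over the events $\Gamma_j<U_{j+1}\le\Gamma^*_j$, averaged over the class of $v$, gives $\sigma\ge\sigma_n-\theta\kappa_n$. As $\theta=\theta_E\sigma$, we obtain
$$\frac{\sigma_n}{1+\theta_E\kappa_n}\le\sigma\le\sigma_r. \tag{7}$$
If $q=1$, then $\sigma_0=\sigma_r=1$ and $\kappa_0=0$. If $r<q$, then $\kappa_r=0$. This proves the equalities.

For the last assertion, take any sequence of parameters with $m\to\infty$. Passing to a subsequence, we may assume that one of three cases holds.

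1. $\varepsilon\sqrt s\to-\infty$. Then $\mathrm{LOSS}\ge x-s$ and Lemma 1c) give $\theta_-/\theta_E\to1$.
2. $\varepsilon\sqrt q$ stays above a positive number. Then $\theta_E\kappa_r\to0$ by Lemma 1d).
3. $\varepsilon\sqrt s$ is bounded below and $\varepsilon\sqrt q\to0$.

In the third case choose integers $\ell\to\infty$ with $\ell\le m^{1/4}$ and $\ell q\varepsilon^2\to0$, and put $n=\ell q$. Lemma 1b) gives $\theta_E\kappa_n=O(\ell^{3/2}m^{-1/2})\to0$.

Along a class modulo $q$, the sequence $(\Gamma_j-U'_{j+1})/\sqrt q$ is a random walk with a tight initial value. Its steps have mean $o(\ell^{-1/2})$, variance tending to $2$, and bounded fourth moments. By Donsker's theorem, one of its first $\ell$ terms is negative with probability tending to $1$, uniformly in the class. Lemma 2a) now gives $\sigma_n\to1$. ∎

## 4 Sharp lower and upper bounds for $\gamma$

Let $\omega=e^{2\pi\sqrt{-1}/q}$. For $0<\rho\le1$ define, using the principal square root,
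$$z_j=\frac{1+\rho-\sqrt{(1+\rho)^2-4\rho\,\omega^j}}2,\qquad \nu_q(\rho)=\frac1q\prod_{j=1}^{q-1}(1-z_j)^2.$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $r\ge q\ge1$ and $x>0$,*
$$\Big(1-\frac{C\log^2m}m\Big)\theta_E\,\nu_q(\rho_E)\ \le\ \frac\gamma{1-\gamma}\ \le\ \Big(1+\frac{C\log^2m}m\Big)\theta_E\,\nu_q(\rho_E).$$
*For each $q\ge2$, the statement becomes false if $C\log^2m/m$ is replaced by a quantity that is $o(1/m)$.*

Let $\gamma^*$ be the probability with odds $\theta^*=\theta_E\nu_q(\rho_E)$. Then $\gamma/\gamma^*-1=(\theta/\theta^*-1)/(1+\theta)$, so the same relative bound holds for $\gamma$. The theorem also measures the error in (1).

**Corollary 1.** *Let $q\ge2$.*

a) *If $x\le r+1$ and $m$ exceeds an absolute constant, then $\gamma\le(1-c/\sqrt m)\,\mathscr{UB}$.*

b) *If $q$ is fixed, $r\to\infty$ and $x/r\to\rho\in(0,1)$, then $\gamma/\mathscr{UB}\to\nu_q(\rho)<1$ and $\mathscr{LB}/\gamma\to0$.*

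c) *If $q$ is fixed and $x=r+1\to\infty$, then $\mathscr{LB}/\gamma\to\frac12$ and*
$$\frac\gamma{\mathscr{UB}}=1-\sqrt{\frac2{\pi r}}\ \sum_{j=1}^{q-1}\Big(1-\frac1{\sqrt{1-\omega^j}}\Big)+O\Big(\frac{\log^2r}r\Big).$$

Before the proofs, we describe the queue from which $\nu_q$ arises.

### 4.1 The comparison queue

For $\rho<1$, consider the Markov chain on pairs $(X,i)$ that moves to $S(X,i)$ at rate $1$ and to $((X-1)^+,i)$ at rate $1/\rho$. We still call these moves sales and ticks, and we put $K=X+i-q+1$. This chain is the $E_q/E_q/1$ queue, which we solve by the classical method of roots.

**Lemma 3.** *Write $\nu=\nu_q(\rho)$.*

a) *In the stationary chain, $P(K\ge0)=\nu$. If $\rho=x/s$, this also equals $q^{-1}\sum_{j\ge0}P(A_j')$.*

b) *$\nu_q(1)=1$ and $0\le\rho\nu'/\nu\le\min\{2\sqrt q,\ 2\rho/(1-\rho)\}$. Consequently,*
$$\nu\ge\rho^{2\sqrt q}\qquad\text{and}\qquad\nu\ge c\min\Big\{1,\frac1{q(1-\rho)^2}\Big\}.$$

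c) *If $q\ge2$ and $1-\rho\le1/(2\sqrt q)$, then $\rho\nu'/\nu\ge c\sqrt q$.*

*Proof.* We have $z_j(1+\rho-z_j)=\rho\omega^j$. Put $y_j=1/(1+\rho-z_j)$, so that
$$\frac1{y_j}=1+\frac{\sqrt{(1-\rho)^2+4\rho(1-\omega^j)}-(1-\rho)}2. \tag{8}$$
Then $y_0=1$, and $|y_j|<1$ for $0<j<q$. The generator annihilates the function $\omega^{ji}y_j^{X+i}$ on $\{X>0\}$.

Let $\pi_k=P(X=0,i=k)$ and $\Pi(u)=\sum_{k<q}\pi_ku^k$. Averaging the generator on these functions gives $\Pi(z_j/\rho)=0$ for $0<j<q$. These roots are distinct.

Balancing the crossings between consecutive levels of $X+i$ gives
$$P(X+i=k)=\rho P(X+i=k-1)+\pi_k,$$
with $\pi_k=0$ for $k\ge q$. Hence $\Pi(1)=1-\rho$ and
$$P(K\ge0)=\frac{\rho^{q-1}\Pi(1/\rho)}{1-\rho}=\rho^{q-1}\prod_{j=1}^{q-1}\frac{1-z_j}{\rho-z_j}.$$
This equals $\nu$, because $(1-z_j)(\rho-z_j)=\rho(1-\omega^j)$ and $\prod_{j=1}^{q-1}(1-\omega^j)=q$. The stationary $X$ is given by (3) with an infinite window. The argument for (6) therefore proves the rest of a).

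At $\rho=1$ we have $(1-z_j)^2=1-\omega^j$, so $\nu_q(1)=1$. Implicit differentiation gives
$$-\rho\frac{d}{d\rho}\log(1-z_j)=\frac{z_j}{1+\rho-2z_j}=\sum_{k\ge1}\beta_k\omega^{jk},\qquad \beta_k=\frac12\binom{2k}k\frac{\rho^k}{(1+\rho)^{2k}}. \tag{9}$$
Summing over $0<j<q$, we find
$$\rho\nu'/\nu=2\sum_{k\ge1}\big(\beta_k-\beta_{q\lceil k/q\rceil}\big).$$
The $\beta_k$ decrease, so this lies between $0$ and $2\sum_{k\le q}\beta_k$. Also $\beta_k\le1/(2\sqrt k)$ and $\sum_k\beta_k=\rho/(1-\rho)$. This proves the derivative bounds. The first gives $\nu\ge\rho^{2\sqrt q}$, and the second shows that $(1-\rho)^2\nu$ is nonincreasing. Comparing with $\rho=1-1/(2\sqrt q)$ completes b).

For c), use $\beta_{2k}\le e^{-1/4}\beta_k$, and $\beta_k\ge c/\sqrt k$ for $k\le q/2$. ∎

Let $g(X,i)$ be the expected time that the chain, started at $(X,i)$, spends at $K=0$ before $X$ reaches $0$. Thus $g(0,i)=0$. Put
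$$w(k)=\exp\big(-k^+/(4\sqrt q)\big).$$

**Lemma 4.** *Suppose that $0<1-\rho\le1/(2\sqrt q)$. Then $0\le g\le C\sqrt q$, and there is a number $g_\infty\in[0,C\sqrt q]$ with*
$$|g(X,i)-g_\infty|\le C\sqrt q\,w(K)^2,\qquad |g(X+1,i)-g(X,i)|\le C\sqrt{\frac q{q-i}}\,w(K)^2.$$
*Moreover, there is a function $\psi$ with $\psi(X,i)-\psi((X-1)^+,i)=g(X,i)$ and*
$$\psi(S(X,i))-\psi(X,i)=g(X,i)/\rho+\nu_q(\rho)-1\{K\ge0\}. \tag{10}$$

*Proof.* Call the time between consecutive orders a *block*. Let $V$ be the number of ticks before the next order. It is negative binomial, with mean at most $q-i+\sqrt q$ and variance at most $Cq$. Its law is log-concave, and its largest atom is at most $C/\sqrt{q-i}$.

Let $\varphi(k)=-\sum_{1\le j\le-k}\rho^j$. This function is nonpositive and $1$-Lipschitz. If $X$ is allowed to go negative, the generator sends $\varphi(K)$ to $-1\{K=0\}$. This free walk therefore spends expected time
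$$G=\varphi(K)-E\varphi(X-V+1)\le E(V-X)^+$$
at $K=0$ before the next order. Once $X$ has reached $0$, it can have $K=0$ in this block only at the state $(0,q-1)$. Hence
$$g(X,i)=G-e(X,i)+E[g(X-V+q,0);\,V<X],\qquad0\le e(X,i)\le1. \tag{11}$$

If $i=0$ and $X\ge q$, then log-concavity and $P(V\ge q)\ge\frac12$ give
$$G\le P(V\ge X)\,E[V-q\mid V\ge q]\le C\sqrt q\,P(V\ge X).$$
Here $P(V\ge X)$ is the probability that $X$ reaches $0$ in this block. Summing over blocks gives $g(X,0)\le C\sqrt q$ for $X\ge q$.

At a state with $K=0$ we have $G\le C\sqrt q$, so $g\le C\sqrt q$ there by (11). The strong Markov property extends this bound to all states. Since $V$ and $V+1$ are within $C/\sqrt{q-i}$ in total variation, (11) also gives
$$|g(X+1,i)-g(X,i)|\le C\sqrt{q/(q-i)}.$$
This settles both estimates for $K<\sqrt q$.

Expand the restriction of $g$ to $\{K=0\}$ as $\sum_j\hat g_j\omega^{ji}$, where $|\hat g_j|\le C\sqrt q$. Put $g_\infty=\hat g_0$. Optional stopping at the first visit to $K=0$ gives
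$$g=\sum_{j=0}^{q-1}\hat g_j\,\omega^{ji}y_j^K\qquad(K\ge0).$$
For $1\le j\le q/2$, the number $4\rho(1-\omega^j)$ has positive real part and modulus at least $8j/q$. The square root in (8) therefore has real part at least $2\sqrt{j/q}$. It follows that
$$|y_j|\le e^{-\frac12\sqrt{j/q}},\qquad|1-y_j|\le C\sqrt{j/q}.$$
The remaining $y_j$ are their conjugates. Summing over $j\ne0$ proves both estimates for $K\ge\sqrt q$.

Finally, put $\psi(X,i)=\psi_i+\sum_{k=1}^Xg(k,i)$. The first-step equation for $g$ shows that
$$\psi(S(X,i))-\psi(X,i)-g(X,i)/\rho+1\{K\ge0\}$$
does not depend on $X$. Choose the constants $\psi_i$ so that it does not depend on $i$ either. Since $\psi$ grows linearly and $X$ has geometric tails, its stationary mean is $P(K\ge0)=\nu_q(\rho)$. ∎

### 4.2 Proof of the sharp bounds

We must show that $\sigma/\nu_q(\rho_E)=1+O(\log^2m/m)$.

By (7) and Lemma 2b), $\sigma\le C/(1+q(\varepsilon^+)^2)$. Lemmas 1b) and 3b) then give $\sigma\le C\nu_q(\rho_E)$ whenever $r\ge q$. After enlarging $C$, we may therefore assume that $m$ exceeds any given absolute constant. Put $c_0=1/100$.

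**Heavy demand: $\varepsilon\le-c_0/\sqrt q$.** By (5) and Lemma 1c),
$$1\ge\sigma\ge\frac sQ\Big(1-\frac x{(x-s)^2}\Big)\ge1-\frac Cm.$$
By Lemmas 1c) and 3b), $1\ge\nu_q(\rho_E)\ge1-2\sqrt q/(x-s)\ge1-C/m$.

**Light demand: $\varepsilon\ge c_0/\sqrt q$.** By (7) and Lemma 1d), $\sigma=\sigma_r(1+O(1/m))$. Take $A_j$ to be empty for $j>r$. Lemma 2 and the Cauchy–Schwarz inequality give
$$|P(A_j)-P(A'_j)|\le C\,\frac{j+1}s\,e^{-j\varepsilon^2/8}.$$
For $j+1>s/2$ this needs only Lemma 2b). Summing and using Lemma 3, we get
$$|\sigma_r-\nu_q(x/s)|\le\frac C{qs\varepsilon^4}\le\frac{C\nu_q(x/s)}{s\varepsilon^2}\le\frac{C\nu_q(x/s)}m.$$
Also $x/s=(1+\theta_E)\rho_E$. Lemmas 3b) and 1d) therefore give
$$0\le\log\frac{\nu_q(x/s)}{\nu_q(\rho_E)}\le\frac{2\theta_E}\varepsilon\le\frac Cm.$$

**Critical demand: $|\varepsilon|\le c_0/\sqrt q$.** Put $\rho=\rho_E$. By Lemma 1b), $1-\rho\le1/(2\sqrt q)$ and $\gamma\le\theta_E\le1/\sqrt q$. So Lemma 4 applies, and $1-\gamma\ge\frac12$.

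We insert the solution of (10) into (4), as in the generator comparison form of Stein's method (Gurvich, 2014; Braverman, Dai and Feng, 2016). Write $X=X_s$ and $K=K_s$. Obtain $X'=X_{s-1}$ by deleting one of the $s$ periodic ticks at random. Write $g=g(X,i)$ and $g'=g(X',i)$. Then
$$(1-\gamma)(\sigma-\nu_q(\rho))=\rho^{-1}E[g;\,l>0]-\mu Eg'-d(\psi).$$
We have $1/\rho=\mu(1+\theta_E)$, and Theorem 1 gives $\gamma=\theta_EP(K\ge0,\,l>0)$. Therefore
$$\begin{aligned}(1-\gamma)(\sigma-\nu_q(\rho))={}&\mu\theta_EE[g-g_\infty1\{K\ge0\};\,l>0]+\mu E[g-g';\,l>0]\\&-\mu E[g'-g_\infty;\,l=0]-d(\psi).\end{aligned} \tag{12}$$
We bound each term by averaging over the interval $J=[0,x/2]$.

Let $W(t)$ count the ticks, with $W(0)=0$, and put
$$H(t)=Z(t)-i(t)-W(t),\qquad F(t)=Z(t)-q+1-W(t),\qquad M(t)=\min_{[t-x,t]}H.$$
Then $F\le H$, with equality just before an order. Also $X=H-M$ and $K=F-M$, and (2) becomes
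$$F(t)=H(t-x)-l(t). \tag{13}$$

For an integer $y$ define
$$h_y(t)=\begin{cases}\sqrt{q/(q-i(t))}\;w(F(t)-y),&l(t)>0,\\ \sqrt q\;w(|F(t)-y|),&l(t)=0.\end{cases}$$
Let $\Lambda$ be the supremum of $q^{-1}\int_{J'}h_y\,dt$ over all intervals $J'\subset J$ and all integers $y$ such that $H\ge y$ on $J'$. The first claim says that $F$ cannot stay near a level for long unless $H$ falls below it.

**Claim 1.** *$P(\Lambda>u)\le Cme^{-cu}$ for all $u>0$. In particular, $\|\Lambda\|_2\le C\log m$.*

*Proof.* On an interval of length $x/2$, the law of the ticks has density $p_{s-k}(s/2)/p_s(s)\le C$ with respect to a Poisson process of rate $\mu$. Here $k$ is the number of points. So we may assume that the ticks form such a process on $[0,\infty)$.

Fix a stopping time $T$ and a level $y$ known at time $T$. Let $A$ be the integral of $h_y$ from $T$ until $H<y$ for the first time. We first show that, conditionally on the past at $T$,
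$$EA\le Cq. \tag{14}$$

A block consists of an in-stock part, at most one stockout, and a second in-stock part. While stock is on hand, $F$ moves up at rate $1$ and down at rate $\mu$. Its displacement $\delta$ from the start of such a part to just before any given sale in it satisfies $Ee^{|\delta|/(4\sqrt q)}\le C$. Also $\sum_i\sqrt{q/(q-i)}\le2q$. So an in-stock part that starts at $F-y=k$ contributes at most $Cq\,w(k)$ in expectation.

During a stockout $F$ only falls, at rate $\mu$. Let $k^*$ be the value of $F-y$ at the start of the second in-stock part. Counting ticks in place of time, the expected contribution of the stockout is at most
$$\frac{\sqrt q}\mu\,E\sum_{k>k^*}w(|k|)\le Cq\,Ew(k^*).$$
With conditional probability at least $\frac12$, $F$ rises by at most $C\sqrt q$ in the rest of the block. Hence a block in which $F-y$ goes from $k$ to $k'$ contributes at most $Cq\,E[w(k)+w(k')]$. The initial incomplete block contributes at most $Cq$.

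Let $k_0,k_1,\dots$ be the values of $F-y$ just after the orders following $T$. Let $n^*$ be the first $n$ with $k_n\le0$. Just before that order, $H<y$. So (14) will follow from
$$E\sum_{n<n^*}w(k_n)\le C. \tag{15}$$

Let $V_n$ count the ticks in the in-stock parts of block $n$. These variables are independent and negative binomial with mean $q\mu$, and
$$k_{n+1}\le\hat k_{n+1}:=k_n+q-V_n.$$
Put $\eta=1/(4\sqrt q)$. The choice of $c_0$ gives $\mu e^\eta-1\ge\eta/2$, so
$$Ee^{\eta(V_n-q)}=\big(1-(e^\eta-1)(\mu e^\eta-1)\big)^{-q}\in[e^{1/32},C].$$
Truncate $n^*$ at a fixed integer, which we afterwards send to infinity. Telescoping, with $\hat k_n\ge k_n$, gives
$$\begin{aligned}(e^{1/32}-1)\,E\sum_{n<n^*}w(k_n)&\le E\sum_{n<n^*}\big(e^{-\eta\hat k_{n+1}}-e^{-\eta k_n}\big)\\&\le1+E\sum_{n<n^*}e^{-\eta\hat k_{n+1}}1\{\hat k_{n+1}\le0\}.\end{aligned}$$
By log-concavity and $P(V_n\ge q)\ge c$, we have $E[e^{\eta(V_n-v)}\mid V_n\ge v]\le C$ for all $v\ge q$. At most one $n<n^*$ has $\hat k_{n+1}\le0$. This proves (15), and hence (14).

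Since (14) also holds from every later stopping time, Khas'minskii's moment argument gives $EA^n\le n!\,(Cq)^n$. Thus $P(A>Cqu)\le2e^{-u}$.

It remains to take a union bound. Since $H$ does not increase within a block, we may extend $J'$ back to the preceding order or to $0$. This leaves at most $m+1$ starting points. Moving $y$ to the nearest point of $[\min_JF,\max_JF]$ preserves $H\ge y$ and does not decrease $h_y$. Rounding $y$ down to the grid $F(0)+\lceil\sqrt q\rceil\mathbb Z$ then changes $h_y$ by a bounded factor.

Up to a constant, $F$ is $N-W$ minus the lost demand. Its range on $J$ therefore has mean at most
$$C\sqrt x+|1-\mu|x+\gamma x\le Cm\sqrt q.$$
So, outside an event of probability $Cme^{-u/2}$, only the $Ce^{u/2}$ grid levels nearest to $F(0)$ are needed. The union bound gives $P(\Lambda>Cu)\le Cme^{-u/2}$. ∎

For $t\in J$, the value $M(t)$ is the smaller of $\min_{[t-x,0]}H$ and $\min_{[0,t]}H$. The first is nondecreasing in $t$, and the second is nonincreasing. Let $J_1$ be the initial part of $J$ on which the first is at most the second, and let $J_2=J\setminus J_1$. Thus $M$ first rises and then falls. Let $R$ be its total rise and $R'$ its total fall on $J$.

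**Claim 2.** *$\|R\|_2\le C\sqrt q\log m$.*

*Proof.* Choose $\alpha\in[-x,0]$ with $H(\alpha)=M(0)$. For $t\le\alpha+x$ we have $M(t)\le M(0)$. By (13), $F(\alpha+x)\le M(0)$. Hence $H(\alpha+x)\le M(0)+q$, and so $R\le q$ always.

Let $\Delta=C_1q\log m$, with $C_1$ a large absolute constant. For large $m$ we have $\Delta\le x/4$. Outside an event of probability $Cme^{-c\Delta}\le1/q$, every subinterval of $[-x,x]$ of length $\Delta$ contains at least $q$ demands. The exceptional event contributes at most $q$ to $ER^2$, so we work outside it.

Let $Y$ be the largest increase of $N-W$ over a subinterval of $[-x,x]$ of length at most $\Delta$. Each such subinterval lies in one of $Cm$ fixed intervals of length $2\Delta$. Apply the maximal Bernstein inequality on these intervals, using the Poisson comparison in Claim 1. This gives
$$\|Y\|_2\le C\big(\sqrt{\Delta\log m}+\log m+|1-\mu|\Delta\big)\le C\sqrt q\log m.$$

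Given $u\in[-x,x/2]$, let $u'$ be the time of the $(q-1-i(u))$th demand after $u$, with $u'=u$ if $i(u)=q-1$. No order is placed in $(u,u']$. So $H(u')$ equals $F(u)$ plus the increment of $N-W$ on $(u,u']$. Therefore
$$\min_{[u,u+\Delta]}H\le F(u)+Y.$$
If $t\ge\alpha+x+\Delta$, take $u=\alpha+x$. If $\alpha+x<t<\alpha+x+\Delta$, take $u=t-x$, and note that $F(u)\le F(\alpha)+Y\le M(0)+Y$. In both cases $M(t)\le M(0)+2Y$. ∎

**Claim 3.** *Each term on the right side of (12) is $O(\log^2m/m)$.*

*Proof.* Put $h(t)=h_{M(t)}(t)$. On any subinterval of $J$ where $M$ varies by at most $\sqrt q$, the integral of $h$ is at most $Cq\Lambda$. By Claims 1 and 2,
$$E\int_{J_1}h\,dt\le Cq\,E\big[\Lambda(1+R/\sqrt q)\big]\le Cq\log^2m. \tag{16}$$
We use $x\ge cmq$ throughout.

*First term.* By Lemma 4, its absolute value is at most $C\theta_E\sqrt q\,E[w(K);\,l>0]$. Since $X$ and $i$ are stationary,
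$$E(R'-R)=E[H(0)-H(x/2)]=\tfrac x2(\mu-1+\gamma)\le\tfrac s2(1-\rho).$$
The last step uses $\gamma\le B$. Split $J$ into at most $C(1+(R+R')/\sqrt q)$ intervals, on each of which $M$ varies by at most $\sqrt q$. By Claim 1, $\Lambda\le C\log m$ outside an event of probability $C/m$. On that exceptional event use $w\le1$. We obtain
$$E[w(K);\,l>0]\le C\frac{\log^2m}m+C\sqrt q\,(1-\rho)\log m.$$
Now use $\theta_E\sqrt q\le1$ and Lemma 1a).

*Second term.* We have $X'=X+1$ if the deleted tick comes after the earliest minimizer of $H$ on $[t-x,t]$. Otherwise $X'=X$. Let $\chi(t)$ be the fraction of the $s$ ticks in $(t-x,t]$ that come after this minimizer. By Lemma 4, the absolute value of the term is at most $(C/x)\,E\int_J\chi h\,dt$.

The integral over $J_1$ is covered by (16). For $t\in J_2$ with $M(t)=y$, the earliest minimizer is the left end of the interval
$$I_y=\{t'\in J:\min\nolimits_{[0,t']}H=y\}.$$
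So $s\chi(t)$ is at most the number of ticks in $I_y$. The $I_y$ are disjoint, and together they contain at most $s$ ticks. Also $\int_{I_y}h_y\,dt\le q\Lambda$. Hence $\int_{J_2}\chi h\,dt\le q\Lambda$.

*Third term.* When $l=0$ we have $K\ge0$, and Lemma 4 gives $|g'-g_\infty|\le Ch\,w(K)$. Again (16) covers $J_1$. Let $M^*$ be the initial value of $M$ on $J_2$. The point $t-x$ lies in the window of every time in $[0,t]$. So at a stockout in $J_2$, (13) gives
$$K(t)=H(t-x)-M(t)\ge M^*-M(t).$$
The interval on which $n\sqrt q\le M^*-M<(n+1)\sqrt q$ therefore contributes at most $Cq\Lambda e^{-n/4}$ to the integral. The sum over $n\ge0$ is at most $Cq\Lambda$.

*Fourth term.* A delivery lowers $X$ by the amount that it raises $M$. Since $0\le g\le C\sqrt q$, Claim 2 gives
$$0\le d(\psi)\le C\sqrt q\,ER/x\le C\log m/m.\qquad∎$$

In the critical case $\nu_q(\rho)\ge c$, by Lemma 3b). So Claim 3 gives the required relative error.

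Finally, fix $r=(m-1)q$ and let $x\to\infty$. By (5), $\theta\sim x/Q$. Also $\theta_E\sim x/s$ and $\rho_E\to1$. Hence
$$\frac{\sigma}{\nu_q(\rho_E)}\to\frac sQ=1-\frac{q-1}{qm},$$
so the error cannot be $o(1/m)$ when $q\ge2$. Theorem 3 is proved. ∎

*Proof of Corollary 1.* We have $\gamma/\mathscr{UB}-1=(\sigma Q/s-1)/(1+\theta)$ and $Q/s=1+O(1/m)$.

The utilization $\rho_E$ increases with $x$. At $x=s$ it satisfies $1-\rho_E=B=\sqrt{2/(\pi s)}+O(1/s)$. Lemma 3b) and c) therefore give $\nu_q(\rho_E)\le1-c/\sqrt m$ for $x\le s$. This proves a).

For b), use $\rho_E\to\rho$, $\theta_E\sim p_s(x)$ and $\mathrm{LOSS}\sim p_s(x)/(1-\rho)^2$.

For c), use $\mathrm{LOSS}\sim\sqrt{r/(2\pi)}$. The function $\nu_q$ is smooth at $1$, and by the first equality in (9) its derivative there is the displayed sum. ∎

## 5 Numerical Results

For small systems the bounds of Theorem 2 are elementary. If $(r,q)=(3,2)$, then $\kappa_1=0$ and
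$$\sigma_1=1-6\int_0^1u(1-u)^2e^{-xu}\,du,\qquad\sigma_3=1-\frac{(5+3x)e^{-x}}{10}-\frac{72}{x^4}\sum_{k\ge6}p_k(x).$$
If $(r,q)=(2,2)$, then $\kappa_1=3/(2x)$ and $\sigma_1=\sigma_2=1-3\big(x-2+(x+2)e^{-x}\big)/x^3$.

The table gives percentages of sales lost. The entries $\gamma_\pm$ have odds $\theta_\pm$, and $\gamma^*$ is the estimate from Theorem 3.

| $r$ | $q$ | $x$ | $\mathscr{LB}$ | $\gamma_-$ | $\gamma_+$ | $\mathscr{UB}$ | $\gamma^*$ |
|---|---|---|---|---|---|---|---|
| 3 | 2 | 1.5 | 2.20 | 3.47 | 3.52 | 4.80 | 3.65 |
| 3 | 2 | 3 | 14.39 | 17.59 | 18.18 | 20.61 | 18.27 |
| 3 | 2 | 6 | 43.52 | 44.80 | 46.03 | 46.96 | 45.30 |
| 2 | 2 | 1 | 2.53 | 4.01 | 4.39 | 4.76 | 4.62 |
| 2 | 2 | 2 | 11.92 | 15.05 | 17.53 | 16.67 | 18.15 |
| 2 | 2 | 4 | 34.53 | 36.12 | 42.51 | 38.10 | 42.83 |

All rows have $m=2$, far from the limit in Theorems 2 and 3. Even so, the lower bound improves in every row. In the second row the gap between the bounds shrinks from about $6.2$ points to about $0.6$. The last two rows show that $\gamma_+$ can exceed $\mathscr{UB}$ when $q$ does not divide $r+1$.

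## 6 Conclusions

The odds of a lost sale equal the Erlang odds times a conditional stockout probability. When many orders can be outstanding, that probability is $\nu_q(\rho_E)$ up to a relative error $O(\log^2m/m)$, for every order quantity and every load. Average on hand inventory, inventory position and stock on order are affine in $\gamma$ (Johnston, 2013, Theorem 1), so bounds on $\gamma$ give bounds on all three.

For a particular small system one should use Theorem 2, since the constant in Theorem 3 has not been computed. We leave open whether the logarithmic factor can be removed, and whether the upper bound in (1) holds for all parameters.
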